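\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\M{{\mathcal M}}
\def\bY{\boldsymbol{Y}}
\def\bX{\boldsymbol{X}}
\def\bx{\boldsymbol{x}}
\def\size{\operatorname{size}}
\def\sign{\operatorname{sign}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Calibration Bands within the Exponential Dispersion Family\\ with Unknown Cumulant Function and Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A calibration band bounds the ordered means of independent responses simultaneously. Within the exponential dispersion family (EDF), the available finite-sample bands require the cumulant function and the dispersion parameter to be known. Without them there is no bound on any moment or tail, and the theorem of Bahadur--Savage (1956) suggests that no useful band exists. We show that one does. We construct an explicit band that is valid for all members of the EDF at once, for all dispersions, volumes and sample sizes. It works because responses with larger means reveal the upper tail of responses with smaller means. We also determine where such a band can be informative. For equal volumes, finding a finite upper bound on a mean is equivalent to detecting that the means ranked above it are not constant. Up to logarithmic factors in the strength of this trend, there are only two cases: either every valid bound is infinite with probability close to the confidence level or higher, or our bound has the order of width that is available when the family is known. For smooth increasing means, the band attains the constant of D\"umbgen's (2003) Gaussian band. We also obtain calibration tests that keep their level in finite samples over the whole EDF and have the local power of the Neyman--Pearson test for the true family.
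\end{abstract}

\section{Introduction}

Mean estimates are \emph{calibrated} when they agree with the means of the responses that they predict. If the responses can be ranked by their means, this can be checked with a \emph{calibration band}, that is, a simultaneous confidence band for the ordered means. The appeal of these bands is that their coverage holds for every sample size.

This guarantee has so far required strong knowledge of the noise. D\"umbgen \cite{Duembgen} treats normal responses with known variance, Yang--Barber \cite{YB} need a sub-Gaussian constant, and Dimitriadis et al.~\cite{DDHPZ} treat binary responses. Delong--Gatti--W\"uthrich \cite{DGW} construct a band for each member of the exponential dispersion family (EDF), given its cumulant function $\kappa$ and its dispersion parameter $\varphi$. The later tests of Delong--W\"uthrich \cite{DW} also take $\kappa$ as given. For responses such as insurance claims, however, neither $\kappa$ nor $\varphi$ is known. Plugging in estimates forfeits the finite-sample guarantee, and a rejection may then be caused by a wrong family instead of wrong means. We therefore ask whether a single band can be valid for the entire EDF.

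There is a classical reason to expect a negative answer. The EDF contains every non-degenerate distribution with bounded support. Bahadur--Savage \cite{BS} showed that such a class admits no informative confidence bound for the mean of an i.i.d.~sample, since an unobserved atom far in the tail can move the mean anywhere. The usual remedy is to assume a known bound: on the support in Romano--Wolf \cite{RW}, on the kurtosis in Derumigny et al.~\cite{DGG}, or on a moment of order above two in Ramdas--Martinez-Taboada \cite{RM}. Another remedy is to replace means by medians, as in D\"umbgen--Johns \cite{DJ}. Generalized linear models with an unspecified family are studied by Rathouz--Gao \cite{RG} and Huang--Rathouz \cite{HR}, but their inference is asymptotic at a fixed family.

We show that the Bahadur--Savage obstruction disappears as soon as the means vary detectably. Our results are the following.
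\begin{itemize}
\item One explicit band, computed from the responses and volumes alone, has the nominal coverage for all $\kappa$, $\varphi$, volumes and sample sizes (Theorem \ref{coverage}).
\item For equal volumes, a finite upper bound on the $i$-th mean can be reported essentially exactly when one can reject that the means are constant from $i$ onwards (Theorem \ref{existence}).
\item Once this trend exceeds a logarithmic threshold, our band has the order of width available for a known family. When the trend is weak, every valid bound is trivial (Theorem \ref{dichotomy}).
\item Asymptotically, the band attains D\"umbgen's Gaussian constant (Theorem \ref{constant}), and a related test attains the Neyman--Pearson power (Theorem \ref{test}).
\end{itemize}
To the best of our knowledge, no shrinking finite-sample confidence bound for these means was known before, even for a single mean.

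The idea is that the laws of the responses are exponential tilts of each other. An atom hidden at a distant point $y$ becomes about $e^{sy}$ times more likely when the canonical parameter increases by $s$, so it cannot stay hidden from responses of higher rank. We derive a lower confidence bound on $s$ that is valid for all families, and turn it into an upper confidence bound on a moment generating function. The data thereby supply the tail bound that other methods have to assume.

Several of our tools are borrowed. Conditioning on unordered pairs to eliminate the base measure goes back to Kalbfleisch \cite{Kalbfleisch} and Liang--Qin \cite{LQ}. Fithian--Wager \cite{FW} use tilting to share tail information between samples for point estimation. Our local bounds follow the approach of Catoni \cite{Catoni}, with a cubic inequality of Fan et al.~\cite{FGL} that is also used in \cite{RM}. The triangular kernel and the scale-dependent levels come from \cite{Duembgen}.

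\medskip
{\bf Organization.} Section \ref{sec model} introduces the model and characterizes when finite bounds exist. Section \ref{sec moments} derives the confidence bounds on exponential moments, from which Section \ref{sec band} builds the band. Section \ref{sec width} compares its width with the case of a known family. Section \ref{sec tests} covers regression modeling and tests for calibration, and Section \ref{sec conclusion} concludes. The appendix contains the proofs.

\section{Calibration bands for an unknown member of the exponential dispersion family}
\label{sec model}

We write $Y\sim\mathrm{EDF}(\theta,v,\varphi,\kappa(\cdot))$ if $Y$ has the density
\[
\exp\left\{\frac{y\theta-\kappa(\theta)}{\varphi/v}+a(y;v/\varphi)\right\}
\]
with respect to a $\sigma$-finite measure that does not depend on $\theta$; see J\o rgensen \cite{Jorgensen}. As in \cite{DGW}, this measure is not a point mass, and $\theta$ lies in the interior $\Theta$ of the effective domain. Then $\kappa$ is smooth on the open interval $\Theta$, with $\kappa''>0$.

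Fix volumes $v_1,\dots,v_n>0$ and $\alpha\in(0,1)$. Let $\M$ be the set of all laws of $\bY=(Y_1,\dots,Y_n)$ with independent components
\[
Y_i\sim\mathrm{EDF}(\theta_i,v_i,\varphi,\kappa(\cdot)),\qquad \theta_1\le\dots\le\theta_n,
\]
for \emph{some} $\kappa$, $\varphi$ and $(\theta_i)_{i=1}^n$. Replacing $\theta$ by $\theta/\varphi$ and $\kappa$ by $\kappa(\varphi\,\cdot)/\varphi$ absorbs the dispersion, and we use this parametrization throughout. Thus $\mu_i=\E[Y_i]=\kappa'(\theta_i)$, $\mathrm{Var}(Y_i)=\kappa''(\theta_i)/v_i$, and
\begin{equation}\label{mgf}
\E\,e^{s v_iY_i}=\exp\{v_i[\kappa(\theta_i+s)-\kappa(\theta_i)]\},\qquad\text{for }\theta_i+s\in\Theta.
\end{equation}
For an index interval $B=\{j,\dots,k\}$, put $v_B=v_{j:k}=\sum_{i\in B}v_i$ and $Z_B=Z_{j:k}=\sum_{i\in B}v_iY_i/v_B$. Let $N=v_{1:n}$. We will use that $Z_B$ lies stochastically between the members of the family with volume $v_B$ and parameters $\theta_j$ and $\theta_k$, and that these members increase stochastically with the parameter; see Section 3 of \cite{DGW}.

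\begin{defi}
A statistic $U$ with values in $[-\infty,\infty]$ is an honest upper bound on $\mu_i$ if $\p(\mu_i\le U)\ge1-\alpha$ for all $\p\in\M$.
\end{defi}

We mostly discuss upper bounds. Lower bounds follow by \emph{reflection}, since $(-Y_n,\dots,-Y_1)$ satisfies the same model with reversed volumes and cumulant function $\kappa(-\,\cdot)$.

Our first result describes the sets on which an honest bound can be finite. For a Borel set $\mathcal A\subseteq\R^n$, let
\[
\size_i(\mathcal A)=\sup\{\p(\bY\in\mathcal A):\ \p\in\M,\ \mu_i=\dots=\mu_n\}.
\]
This is the size of the test that rejects constant means from $i$ onwards when $\bY\in\mathcal A$.

\begin{theo}\label{existence}
Fix $1\le i\le n$.
\begin{enumerate}
\item[(a)] Every honest upper bound $U$ on $\mu_i$ satisfies $\size_i(\{U<\infty\})\le\alpha$.
\item[(b)] Conversely, let the volumes be equal and $\size_i(\mathcal A)<\alpha$. Choose $c,C>0$ such that $e^{2c(n-i)}\size_i(\mathcal A)+e^{-cC}\le\alpha$. Then an honest upper bound on $\mu_i$ is given by
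\[
U=Y_n+C\max_{1\le j\le n}|Y_j|\quad\text{if }\bY\in\mathcal A,\qquad U=\infty\quad\text{otherwise}.
\]
\end{enumerate}
\end{theo}

Part (a) is the argument of Bahadur--Savage, and it rules out a useful upper bound on the largest mean. Part (b) shows that there is no further obstruction. For example, take four responses with equal volumes. Report $\mu_1\le Y_4+260\max_j|Y_j|$ if $Y_1<Y_2<Y_3<Y_4$, and report nothing otherwise. This rule has coverage at least $95\%$ over the entire EDF, as is seen from $\size_1(\mathcal A)=1/24$ and $c=1/40$. For well separated normal responses, it gives a finite bound with probability close to one.

\begin{rem}
Stochastic orders alone cannot give such a result. Apply the increasing map $y\mapsto y+t'\,\mathbf 1_{\{y>t\}}$ to normal responses with equal variances and ordered means. This preserves the likelihood ratio order. Taking first $t$ and then $t'$ large changes the law arbitrarily little in total variation and makes all means arbitrarily large. A bound that is valid under the likelihood ratio order alone is therefore infinite with probability at least $1-\alpha$, however well the normal means are separated.
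\end{rem}

\section{Exponential moment bounds within the exponential dispersion family}
\label{sec moments}

From now on, we set
\[
\Lambda=\log(16n/\alpha)\qquad\text{and}\qquad\delta_0=\alpha/(16n^5),
\]
so that $\log(1/\delta_0)\le5\Lambda$.

\subsection{Lower bounds on differences of canonical parameters}

\begin{defi}
A gap statistic on $\{p,\dots,q\}$ is a function $\widehat s\in[0,\infty)$ of $Y_p,\dots,Y_q$ such that $\p(\widehat s>\theta_q-\theta_p)\le\delta_0$ for all $\p\in\M$.
\end{defi}

We give two constructions. The first is simple but uses tied volumes. The second works for arbitrary volumes. For index intervals, $A<B$ means $\max A<\min B$.

\medskip
\emph{Sign statistics.} Let $A<B$ have the same cardinality. Fix a maximal collection of disjoint pairs $(j,k)\in A\times B$ with $v_j=v_k$, and let $D_1,\dots,D_m$ be the differences $v_j(Y_k-Y_j)$ of these pairs. With $\sup\emptyset=0$, define
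\begin{equation}\label{sign stat}
\widehat s=\sup\Big\{s\ge0:\ \sum_{l=1}^m\big[\sign(D_l)-\tanh(s|D_l|/2)\big]>\sqrt{2m\log(1/\delta_0)}\Big\}.
\end{equation}

\begin{lemma}\label{sign lemma}
The statistic \eqref{sign stat} is a gap statistic on $\{\min A,\dots,\max B\}$.
\end{lemma}

\emph{Batch statistics.} Let $K_0=\lceil4\log(12/\delta_0)\rceil$ and $K=400K_0$, and choose $w\in\{v_{1:1},\dots,v_{1:n}\}$. Starting at an index $p$, successively cut off the shortest index interval of volume at least $w$, until there are $3K$ such \emph{batches}. Form $3K$ more batches in the same way, starting at some index to the right of the first ones and ending at an index $q$. We only admit choices for which all batches exist and have volume at most $2w$.

Divide the batches into six consecutive groups of $K$. The \emph{trimmed range} of a group is the interval spanned by its averages $Z_B$ after deleting the $K_0$ smallest and the $K_0$ largest. Let $[z-\rho,z+\rho]$ be the convex hull of the first three trimmed ranges, and $[z'-\rho',z'+\rho']$ that of the last three. Define
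\begin{equation}\label{batch stat}
\widehat s=\frac1{2w(z'-z)}\quad\text{if }z'-z>160(\rho+\rho'),\qquad\widehat s=0\quad\text{otherwise}.
\end{equation}

\begin{lemma}\label{batch lemma}
The statistic \eqref{batch stat} is a gap statistic on $\{p,\dots,q\}$.
\end{lemma}

Batches with different volumes are not tilts of each other. The proof overcomes this by transferring concentration from one volume to another with characteristic functions. It does not require infinite divisibility.

\subsection{Upper bounds on the moment generating functions}

For $s>0$, define
\[
\Psi_j(s)=\frac{\kappa(\theta_j+s)-\kappa(\theta_j)}{s},
\]
with $\Psi_j(s)=\infty$ if $\theta_j+s\notin\Theta$. By convexity, $\Psi_j(s)$ is non-decreasing in $j$ and $s$, and $\Psi_j(s)\ge\mu_j$. By \eqref{mgf}, an upper bound on $\Psi_j(s)$ bounds an exponential moment of $Y_j$.

A \emph{probe} consists of a sign or batch statistic $\widehat s$ on $\{p,\dots,q\}$ and an index $q'>q$. If $\widehat s>0$, its \emph{value} is
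\begin{equation}\label{probe value}
Z_{q+1:q'}+\frac{\log(1/\delta_0)}{\widehat s\,v_{q+1:q'}}.
\end{equation}
There are at most $n^3$ statistics of each type, and hence at most $2n^4$ probes. Let $M_j(s)$ be the smallest value among all probes with $p\ge j$ and $\widehat s\ge s$, and let $M_j(s)=\infty$ if there is none. Note that $M_j(s)$ depends only on $Y_j,\dots,Y_n$ and is non-decreasing in $j$ and $s$.

\begin{prop}\label{mgf band}
For every $\p\in\M$,
\[
\p\Big(\Psi_j(s)\le M_j(s)\ \text{ for all }1\le j\le n\text{ and }s>0\Big)\ge1-\frac{\alpha}{4n}.
\]
\end{prop}

In particular, $M_j(s)$ is already an honest upper bound on $\mu_j$. It can be poor when the nearest detectable increase of the means is large or far away. The next section uses the exponential moment to sharpen it.

\section{Construction of the calibration bands}
\label{sec band}

\subsection{Main result}

Let $y_+=\max(y,0)$, $y_-=\max(-y,0)$ and
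\[
f(y)=\log\big(1+y+y_-^3/3\big).
\]
The argument of the logarithm is at least $1/3$. Consider an index interval $W$, weights $a_j\in(0,1]$ and numbers $\lambda,s>0$, $\delta\in(0,1)$ and $M\in\R$. Put $Q=\sum_{j\in W}a_jv_j$ and
\begin{equation}\label{local bound}
u=M-\frac{\sum_{j\in W}f\big(\lambda a_jv_j(M-Y_j)\big)-\log(1/\delta)}{\lambda\,(1+\lambda^2/s^2)\,Q}.
\end{equation}

\begin{prop}\label{local prop}
If $\p\in\M$ and $\Psi_j(s)\le M$ for all $j\in W$, then $\p(\mu_{\min W}\le u)\ge1-\delta$.
\end{prop}

We apply this bound at many locations and scales, with $M$ computed from the responses to the right of $W$. Let $x_j=v_{1:j}/N$ and $\mathcal G=\{e^{k/\Lambda}:k\in\mathbb Z\}$. The numbers $\omega(e^{k/\Lambda})=1/(3(1+|k|)^2)$ sum to less than one. Let $\mathcal J$ be the set of quadruples $(x,b,\lambda,s)$ such that $b,\lambda,s\in\mathcal G$, $b\le1$, $x\in[0,1]$ is an integer multiple of $b/\Lambda$, and the window
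\[
W=\{j:\ x\le x_j<x+b\}
\]
is not empty. For such a quadruple, define $u(x,b,\lambda,s)$ by \eqref{local bound} with
\begin{equation}\label{choices}
a_j=1-\frac{x_j-x}{b},\qquad M=M_{1+\max W}(s),\qquad\delta=\frac{\alpha\, b\,\omega(b)\,\omega(\lambda)\,\omega(s)}{8\Lambda},
\end{equation}
and set $u(x,b,\lambda,s)=\infty$ if $M=\infty$. The upper band is
\begin{equation}\label{band}
U_i=\min\Big\{\inf_{s>0}M_i(s),\ \inf_{(x,b,\lambda,s)\in\mathcal J:\ \min W\ge i}u(x,b,\lambda,s)\Big\}.
\end{equation}
The lower band $(L_i)_{i=1}^n$ is obtained by reflection.

\begin{theo}\label{coverage}
For every $n$, all volumes $v_1,\dots,v_n>0$ and every $\alpha\in(0,1)$,
\[
\inf_{\p\in\M}\p\Big(L_i\le\mu_i\le U_i\ \text{ for all }1\le i\le n\Big)\ge1-\alpha.
\]
\end{theo}

The band involves neither $\kappa$ nor $\varphi$, nor an estimate of them, and the infimum is not restricted by any condition on moments, tails or the range of the parameters.

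\subsection{Choice of the probes and windows}

Discarding probes or quadruples can only widen the band, so any finite subcollection may be used for computation. We have not optimized the numerical constants. Those of the batch statistic are large, and its role is to establish the results for arbitrary volumes. For equal volumes, all results below also hold when only sign statistics are used.

\section{Comparison with calibration bands for a known family}
\label{sec width}

\subsection{Width in finite samples}

The width of a band depends on the true distribution. The next assumption serves only to describe this width, and the band does not use it.

\begin{ass}\label{compact}
The parameters $\theta_i$ lie in a compact interval $\mathcal K\subset\Theta$, and $v_i\le\bar v$ for all $i$.
\end{ass}

Under this assumption, $c$ and $C$ denote positive constants that depend only on $\kappa$, $\mathcal K$ and $\bar v$, and that may change from line to line. Define
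\[
r_i=\min_{i\le k\le n}\Big\{\mu_k-\mu_i+\sqrt{\Lambda/v_{i:k}}\Big\}
\qquad\text{and}\qquad
\Gamma_i=\max_{i\le j<k\le n}\min(v_{i:j},v_{k:n})\,(\mu_k-\mu_j)^2,
\]
with $\Gamma_n=0$. The quantity $\Gamma_i$ measures the strength of the trend from $i$ onwards. The radius $r_i$ is the usual balance between bias and noise, which governs the bands for known distributions in \cite{YB,DDHPZ,DGW}. A standard two-point argument confirms that it cannot be improved at a Bonferroni level, even when the family is known.

\begin{prop}\label{benchmark}
Let $\p\in\M$ satisfy Assumption \ref{compact}. Let $U$ be an upper bound on $\mu_i$ whose error probability is at most $\alpha/(16n)$ under those laws in $\M$ that have the same cumulant function as $\p$. Then $\p(U\ge\mu_i+c\min(r_i,1))\ge1/2$.
\end{prop}

The next theorem shows that not knowing the family costs either a constant factor or everything.

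\begin{theo}\label{dichotomy}
Let $\p\in\M$ satisfy Assumption \ref{compact}.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha/n^4$, the band \eqref{band} satisfies
\[
U_i\le\mu_i+Cr_i\qquad\text{for all $i$ with }\ \Gamma_i\ge C\Lambda.
\]
\item[(b)] Every honest upper bound $U$ on $\mu_i$ satisfies
\[
\p(U<\infty)\le\alpha+C\sqrt{\Gamma_i\log\big(eN/\textstyle\min_jv_j\big)}.
\]
\end{enumerate}
\end{theo}

For unit volumes and fixed $\alpha$, the two cases are $\Gamma_i\ge C\log n$ and $\Gamma_i=o(1/\log n)$. No smoothness of the means is needed.

As an illustration, let $\mu_i=\mu(i/n)$, where the slope of $\mu$ is bounded away from $0$ and $\infty$. Then $\Gamma_i$ is of order $n(1-i/n)^3$. The band therefore has width $O((\log n/n)^{1/3})$ outside boundary layers whose length is of the same order. This is the rate, and the boundary layer, obtained for binary responses in Theorem 3(ii) of \cite{DDHPZ}. If instead $\mu$ is a fixed step function, the width is $O((\log n/n)^{1/2})$ away from the jumps on all steps except the first and the last. On the last step no honest upper bound is informative, and on the first step no honest lower bound is.

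\subsection{The leading constant}

\begin{ass}\label{asymptotic}
Assumption \ref{compact} holds as $n\to\infty$, with $\kappa$, $\mathcal K$, $\bar v$ and $\alpha$ fixed and $\liminf N/n>0$. Moreover, $\mu_j=\mu(x_j)$ for a fixed non-decreasing function $\mu:[0,1]\to\kappa'(\mathcal K)$.
\end{ass}

Let $\sigma^2(x)=\kappa''((\kappa')^{-1}(\mu(x)))$. In the usual notation this is $\varphi V(\mu(x))$, where $V$ is the unknown variance function.

\begin{theo}\label{constant}
Suppose that Assumption \ref{asymptotic} holds and that $\mu$ has a derivative $\mu'(x_0)>0$ at $x_0\in(0,1)$. Let $i$ be the first index with $x_i\ge x_0$. Then
\[
\max(U_i-\mu_i,\ \mu_i-L_i)\le(1+o_\p(1))\left(\frac{2\,\sigma^2(x_0)\,\mu'(x_0)\log N}{N}\right)^{1/3}.
\]
\end{theo}

This is the pointwise bound that Theorem 4.3 of D\"umbgen \cite{Duembgen} gives for Gaussian white noise of known variance. In that model, the constant $2^{1/3}$ is optimal in the sense of his Theorem 4.2: no valid band achieves a smaller one uniformly on an interval. Theorem \ref{constant} shows that the same constant is compatible with finite-sample coverage over the entire EDF.

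\section{Regression modeling and statistical testing of calibration}
\label{sec tests}

\subsection{Extension to regression modeling}

Suppose that, given features $\bX_1,\dots,\bX_n$, the responses are independent with $Y_i\sim\mathrm{EDF}(\theta(\bX_i),v_i,\varphi,\kappa(\cdot))$. As in \cite{DGW}, assume that the true mean function $\mu^*$ is a non-decreasing function of a known ranking function $\pi$. Sort the sample by $\pi(\bX_i)$, breaking ties without using the responses, and set
\[
L(\bx)=\max\{L_i:\pi(\bX_i)\le\pi(\bx)\},\qquad U(\bx)=\min\{U_i:\pi(\bX_i)\ge\pi(\bx)\},
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. By Theorem \ref{coverage}, applied conditionally on the features, $L\le\mu^*\le U$ holds everywhere with probability at least $1-\alpha$.

Now let $\widehat\mu$ be a regression function fitted on independent data. If it is calibrated, it is itself a ranking function. We may thus take $\pi=\widehat\mu$ and reject calibration when some $\widehat\mu(\bX_i)$ leaves the band. This test has level $\alpha$ whichever member of the EDF generated the data. When $\widehat\mu$ ranks the means correctly, it is also a test for auto-calibration; see Section 7.3 of \cite{DGW}.

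\subsection{An efficient test for calibration}

Proposition \ref{mgf band} can also be used to verify a normal approximation from the data. Let $\widehat\mu_1\le\dots\le\widehat\mu_n$ be given mean estimates, and consider
\[
\mathbb H_0:\quad\p\in\M\ \text{ and }\ \mu_j=\widehat\mu_j\ \text{ for all }j.
\]
For fixed weights $g_j$, not all zero, put $\xi_j=g_jv_j(Y_j-\widehat\mu_j)$. The studentized score statistic is $T=\sum_j\xi_j/(\sum_j\xi_j^2)^{1/2}$, with $0/0=0$. Define
\[
\tau_j^+=\inf_{s>0}\ \frac3{s^3}\Big(\exp\big\{sv_j(M_j(s)-\widehat\mu_j)_+\big\}-1\Big),
\]
and let $\tau_j^-$ be its counterpart under reflection. With $\eta=\alpha/\Lambda$ and $\Phi$ the standard normal distribution function, we reject $\mathbb H_0$ if
\begin{equation}\label{test rule}
T>\Phi^{-1}(1-\alpha+\eta)\qquad\text{and}\qquad25\sum_{j:\,g_j\ne0}|g_j|^3(\tau_j^++\tau_j^-)\le\eta\Big(\eta\sum_j\xi_j^2\Big)^{3/2}.
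\end{equation}

\begin{theo}\label{test}
\begin{enumerate}
\item[(a)] For every $n$ and all volumes, the test \eqref{test rule} rejects with probability at most $\alpha$ under every law in $\mathbb H_0$.
\item[(b)] Let Assumption \ref{asymptotic} hold with $\mu$ continuous and strictly increasing, and let $\widehat\mu_j=\mu(x_j)$. Let $g_j=g(x_j)$, where $g\not\equiv0$ is continuous and vanishes near $0$ and $1$. For $t>0$, the power against the canonical parameters $\theta_j+tg_j/\sqrt N$ converges to
\[
\Phi\big(t\varsigma-\Phi^{-1}(1-\alpha)\big),\qquad\text{where }\ \varsigma^2=\int_0^1g^2(x)\,\sigma^2(x)\,dx.
\]
This is also the limiting power of the level $\alpha$ Neyman--Pearson test that knows $\kappa$ and $\varphi$.
\end{enumerate}
\end{theo}

\section{Conclusion}
\label{sec conclusion}

Finite-sample inference on ordered means does not require knowing which member of the EDF generated the data. It is enough that the responses share one. A detectable increase of the means bounds the upper tails of all responses ranked below it, and the rates for a known family then become available. Among sufficiently separated means, the Bahadur--Savage obstruction remains only at the two ends of the ranking.

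Some questions remain open. The band still needs a correct ranking and a common dispersion. Theorem \ref{dichotomy} does not determine the best width in the logarithmic zone between its two cases. Finally, our results are theoretical, and we have not studied the procedures numerically. Use at moderate sample sizes will require smaller constants, in particular when the volumes have few ties.

{\small
\begin{thebibliography}{99}
\bibitem{BS} Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem{Catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem{DGW} Delong, {\L}., Gatti, S., W\"uthrich, M.V. (2025). Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896.
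\bibitem{DW} Delong, {\L}., W\"uthrich, M.V. (2025). Universal inference for testing calibration and specification of mean estimates within the exponential dispersion family. arXiv:2510.23821.
\bibitem{DGG} Derumigny, A., Girard, L., Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. Preprint.
\bibitem{DDHPZ} Dimitriadis, T., D\"umbgen, L., Henzi, A., Puke, M., Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. \emph{Biometrika} 110, 663--680.
\bibitem{Duembgen} D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.
\bibitem{DJ} D\"umbgen, L., Johns, R.B. (2004). Confidence bands for isotonic median curves using sign tests. \emph{J. Comput. Graph. Statist.} 13, 519--533.
\bibitem{FGL} Fan, X., Grama, I., Liu, Q. (2015). Exponential inequalities for martingales with applications. \emph{Electron. J. Probab.} 20, 1--22.
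\bibitem{FW} Fithian, W., Wager, S. (2015). Semiparametric exponential families for heavy-tailed data. \emph{Biometrika} 102, 486--493.
\bibitem{HR} Huang, A., Rathouz, P.J. (2017). Orthogonality of the mean and error distribution in generalized linear models. \emph{Comm. Statist. Theory Methods} 46, 3290--3296.
\bibitem{Jorgensen} J\o rgensen, B. (1997). \emph{The Theory of Dispersion Models}. Chapman \& Hall.
\bibitem{Kalbfleisch} Kalbfleisch, J.D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73, 167--170.
\bibitem{LQ} Liang, K.-Y., Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62, 773--786.
\bibitem{Pinelis} Pinelis, I. (2011). On the Berry--Esseen bound for the Student statistic. arXiv:1101.3286.
\bibitem{RM} Ramdas, A., Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
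\bibitem{RG} Rathouz, P.J., Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10, 205--218.
\bibitem{RW} Romano, J.P., Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\bibitem{Shao} Shao, Q.-M. (2005). An explicit Berry--Esseen bound for Student's $t$-statistic via Stein's method. In \emph{Stein's Method and Applications}, 143--155. Singapore University Press.
\bibitem{YB} Yang, F., Barber, R.F. (2019). Contraction and uniform convergence of isotonic regression. \emph{Electron. J. Stat.} 13, 646--677.
\end{thebibliography}
}

\appendix
\section{Proofs}

We use three elementary inequalities, valid for all $y\in\R$:
\begin{equation}\label{elementary}
y_+^3/3\le e^y-1-y,\qquad e^{-f(y)}\le1-y+6y^2,\qquad f(y)\ge y-y^2/2.
\end{equation}
The first follows from the exponential series and $y^2/2+y^4/24\ge y^3/6$. For the second, use $e^{-f(y)}\le1/(1+y)\le1-y+2y^2$ if $y\ge-1/2$, and $e^{-f(y)}\le3$ otherwise. The third is classical for $y\ge0$. For $y=-t<0$, it holds because the second derivative of $e^{-t-t^2/2}$ is $t(t+2)e^{-t-t^2/2}\le2t$.

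\begin{proof}[\bf Proof of Theorem \ref{existence}]
(a) Let $\p\in\M$ have $\theta_i=\theta_n$. For $\varepsilon>0$, add to each $v_jY_j$ an independent variable $\Pi_j/\varepsilon^2$, where $\Pi_j$ is Poisson with mean $\varepsilon v_j\exp\{(\theta_j-\theta_n)/\varepsilon^2\}$. The new responses have a law $\p_\varepsilon\in\M$, with the same canonical parameters and the cumulant function $\kappa(\theta)+\varepsilon\exp\{(\theta-\theta_n)/\varepsilon^2\}$. Their $i$-th mean is $\mu_i+1/\varepsilon$, and $\p_\varepsilon$ is within $\varepsilon N$ of $\p$ in total variation. Hence $\p(U<\mu_i+1/\varepsilon)\le\alpha+\varepsilon N$. Now let $\varepsilon\to0$.

(b) The common volume can be absorbed like $\varphi$, so we take it to be one. Put $\vartheta=\theta_n-\theta_i$ and $\|\bY\|=\max_j|Y_j|$. If $\vartheta=0$, the error probability is at most $\size_i(\mathcal A)$. Otherwise, let $R=c/\vartheta$. We claim that
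\begin{equation}\label{truncation}
\p(\bY\in\mathcal A,\ \|\bY\|\le R)\le e^{2c(n-i)}\size_i(\mathcal A).
\end{equation}
We may assume $\p(\|\bY\|\le R)>0$. Given this event, the responses are independent, with parameters $\theta_j$, in the exponential family whose base measure is restricted to $[-R,R]$. If the restricted measure is a point mass, the conditional law is a total variation limit of i.i.d.~two-point laws, so it gives mass at most $\size_i(\mathcal A)$ to $\mathcal A$. If not, replace $\theta_{i+1},\dots,\theta_n$ by $\theta_i$ in the restricted family. This gives a law in $\M$ with $\mu_i=\dots=\mu_n$, and each replacement changes the density by a factor of at most $e^{2\vartheta R}=e^{2c}$. This proves \eqref{truncation}.

By \eqref{mgf} and convexity,
\[
\E\,e^{\vartheta(\mu_i-Y_n)}=\exp\{\vartheta\kappa'(\theta_i)+\kappa(\theta_i)-\kappa(\theta_n)\}\le1.
\]
If $\|\bY\|>R$ and $\mu_i>U$, then $\vartheta(\mu_i-Y_n)>cC$. By Markov's inequality this has probability at most $e^{-cC}$. Adding \eqref{truncation} gives the claim.
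\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{sign lemma}]
The case $m=0$ is trivial. For $m\ge1$, the sum in \eqref{sign stat} is non-increasing in $s$ with a non-positive limit, so $\widehat s$ is finite. For a pair $(j,k)$ with difference $D$, the ratio of the joint density at $(Y_j,Y_k)$ to that at $(Y_k,Y_j)$ is $e^{(\theta_k-\theta_j)D}$. Hence
\begin{equation}\label{tanh}
\E\big[\sign(D)\,\big|\,|D|\big]=\tanh\big((\theta_k-\theta_j)|D|/2\big).
\end{equation}
Let $\vartheta=\theta_{\max B}-\theta_{\min A}$. Given $|D_1|,\dots,|D_m|$, the summands at $s=\vartheta$ are independent, have non-positive means, and range over intervals of length two. If $\widehat s>\vartheta$, their sum exceeds $\sqrt{2m\log(1/\delta_0)}$. By Hoeffding's inequality this has probability at most $\delta_0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{batch lemma}]
\emph{Step 1: each group contains a concentrated batch.} Let $\bar F$ be the average of the laws of the $K$ batch averages in one group, and let $t^*=\sup\{t:\bar F([t,\infty))\ge1/200\}$. Then
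\[
\bar F((t^*,\infty))\le1/200\le\bar F([t^*,\infty)).
\]
The number of batch averages in $[t^*,\infty)$ is a sum of independent indicators with mean at least $2K_0$. By Chernoff's bound, it exceeds $K_0$ with probability at least $1-e^{-K_0/4}$, and then the trimmed range ends at or above $t^*$. Apply this to both ends of all six groups. With probability at least $1-12e^{-K_0/4}\ge1-\delta_0$, every group contains a batch whose law gives mass at least $0.99$ to the realized trimmed range of that group.

Fix such a realization with $\widehat s>0$. From here on, $z,z',\rho,\rho'$ are constants, and all probabilities refer to fresh random variables. We may slightly enlarge $\rho$ and $\rho'$, so that both are positive and $z'-z>160(\rho+\rho')$ still holds.

\emph{Step 2: some single parameter is concentrated at all batch volumes.} Let $B$ be the batch found in the second group, and put $t_0=1/(15w\rho)$. For $0\le t\le t_0$, the characteristic function of $v_BZ_B$ has modulus at least $0.99\cos(2/15)-0.01>0.97$. So the characteristic functions of $v_jY_j$, $j\in B$, do not vanish on $[0,t_0]$. Write them as $e^{v_j\psi_j(t)}$, with $\psi_j$ continuous and $\psi_j(0)=0$. Then
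\[
-\sum_{j\in B}v_j\operatorname{Re}\psi_j(t)\le-\log0.97\le1/32.
\]
Since $v_B\ge w$, there is an index $j\in B$ with
\begin{equation}\label{one index}
-\frac1{t_0}\int_0^{t_0}\operatorname{Re}\psi_j(t)\,dt\le\frac1{32w}.
\end{equation}

Let $w'\in[w,2w]$ be the volume of any batch, and let $S/w'$ be the member of the family with parameter $\theta_j$ and volume $w'$. The characteristic function of $S$ equals $e^{w'\psi_j(t)}$ on $[0,t_0]$. Indeed, both functions are real analytic there, and they agree near zero by analytic continuation of \eqref{mgf}. For an independent copy $S'$, the truncation inequality for characteristic functions and \eqref{one index} give
\[
\p(|S-S'|>2/t_0)\le\frac2{t_0}\int_0^{t_0}\big(1-e^{2w'\operatorname{Re}\psi_j(t)}\big)\,dt\le\frac{4w'}{32w}\le\frac14.
\]
Hence $\p(|S-y|\le2/t_0)\ge3/4$ for some $y\in\R$. For $0\le t\le t_0/2$, it follows that
\[
\E\cos(t(S-y))\ge\tfrac34\cos1-\tfrac14>0.
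\]
The continuous function $w'\operatorname{Im}\psi_j(t)-ty$ therefore stays in $(-\pi/2,\pi/2)$ on this interval. Put $d=(2/t_0)\operatorname{Im}\psi_j(t_0/2)$, which does not depend on $w'$. Then $|w'd-y|<\pi/t_0$. Since $15(2+\pi)<78$, we obtain for every batch volume $w'$ that
\begin{equation}\label{concentration}
\p(|S/w'-d|\le78\rho)\ge3/4.
\end{equation}

\emph{Step 3: locating $d$.} Let $w'$ be the volume of the batch found in the first group. Its parameters are at most $\theta_j$, so stochastic ordering gives $\p(S/w'\ge z-\rho)\ge0.99$. This event intersects the one in \eqref{concentration}, whence $d\ge z-79\rho$. The third group gives $d\le z+79\rho$ in the same way. Thus, at every batch volume, the law with parameter $\theta_j$ gives mass at least $3/4$ to $I=[z-160\rho,z+160\rho]$. Likewise, there is an index $j'$ in the fifth group for which the same holds with $\theta_{j'}$ and $I'=[z'-160\rho',z'+160\rho']$.

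\emph{Step 4: the gap.} Fix one batch volume $w'$. The likelihood ratio between the parameters $\theta_{j'}$ and $\theta_j$ is proportional to $\exp\{w'(\theta_{j'}-\theta_j)y\}$. As $I$ and $I'$ are disjoint, it is at most $1/3$ somewhere in $I$ and at least $3$ somewhere in $I'$. The diameter of $I\cup I'$ is less than $2(z'-z)$. Therefore
\[
4w(z'-z)(\theta_{j'}-\theta_j)\ge\log9>2,
\]
and so $\widehat s\le\theta_{j'}-\theta_j\le\theta_q-\theta_p$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{mgf band}]
Fix a probe. Condition on $Y_p,\dots,Y_q$, and suppose that $0<\widehat s\le\theta_q-\theta_p$. For $k>q$ we have $\theta_k-\widehat s\ge\theta_p$, so convexity gives $\kappa(\theta_k)-\kappa(\theta_k-\widehat s)\ge\widehat s\,\Psi_p(\widehat s)$. By \eqref{mgf} and independence,
\[
\E\Big[\exp\big\{\widehat s\,v_{q+1:q'}\big(\Psi_p(\widehat s)-Z_{q+1:q'}\big)\big\}\,\Big|\,Y_p,\dots,Y_q\Big]\le1.
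\]
So $\Psi_p(\widehat s)$ exceeds the value \eqref{probe value} with conditional probability at most $\delta_0$. By Lemmas \ref{sign lemma} and \ref{batch lemma}, we also have $\p(\widehat s>\theta_q-\theta_p)\le\delta_0$. Outside an event of probability $2n^4\cdot2\delta_0=\alpha/(4n)$, every probe with $\widehat s>0$ thus has value at least $\Psi_p(\widehat s)$. The claim follows from the monotonicity of $\Psi_j(s)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{local prop}]
Put $R_j=v_j(M-Y_j)$. The hypothesis gives $\E e^{-sR_j}\le1$ and $0\le\E R_j\le v_j(M-\mu_{\min W})$. By \eqref{elementary},
\[
\E(R_j)_-^3/3\le s^{-3}\,\E[e^{-sR_j}-1+sR_j]\le s^{-2}\,\E R_j.
\]
Since $a_j\le1$, we get $\E e^{f(\lambda a_jR_j)}\le1+\lambda a_j(1+\lambda^2/s^2)\E R_j$. By independence,
\[
\E\exp\Big\{\sum_{j\in W}f(\lambda a_jR_j)-\lambda(1+\lambda^2/s^2)\,Q\,(M-\mu_{\min W})\Big\}\le1.
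\]
The exponent exceeds $\log(1/\delta)$ exactly when $u<\mu_{\min W}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{coverage}]
For a quadruple in $\mathcal J$, the variable $M$ in \eqref{choices} is independent of $(Y_j)_{j\in W}$. Conditioning on $M$ and applying Proposition \ref{local prop} yields
\[
\p\big(\Psi_{\max W}(s)\le M\ \text{ and }\ u(x,b,\lambda,s)<\mu_{\min W}\big)\le\delta.
\]
For each $b$ there are at most $2\Lambda/b$ values of $x$, so these levels sum to at most $\alpha/4$. On the event of Proposition \ref{mgf band}, we have $\Psi_{\max W}(s)\le M$ for all quadruples, and $\mu_i\le M_i(s)$ for all $i$ and $s$. As the means are ordered, the upper band fails with probability at most $\alpha/4+\alpha/(4n)\le\alpha/2$. By reflection, the same holds for the lower band.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{benchmark}]
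Let $\varepsilon=c\min(r_i,1)$ with $c\le1/2$ small. Let $\p'$ be the law in the same family that has means $\max(\mu_k,\mu_i+\varepsilon)$ for $k\ge i$ and unchanged means for $k<i$. If $l$ is the last index with $\mu_l<\mu_i+\varepsilon$, the definition of $r_i$ gives $v_{i:l}\le4\Lambda/r_i^2$. For small $c$, the Kullback--Leibler divergence thus satisfies $\mathrm{KL}(\p\|\p')\le C\varepsilon^2v_{i:l}\le\Lambda/4$. The event $F=\{U<\mu_i+\varepsilon\}$ has $\p'(F)\le e^{-\Lambda}$. The data processing inequality gives $\Lambda\,\p(F)\le\mathrm{KL}(\p\|\p')+\log2\le\Lambda/2$.
\end{proof}

The upper bounds on the width rest on the following lemma. We write $H$ for the length of the interval $\kappa'(\mathcal K)$.

\begin{lemma}\label{power}
Under Assumption \ref{compact}, there is a constant $C_1$ with the following property. Let $h>0$, and let $A<B$ be index intervals with
\[
\mu_{\min B}-\mu_{\max A}\ge h/2,\qquad\mu_{\max B}-\mu_{\min A}\le3h,\qquad\min(v_A,v_B)\ge C_1\Lambda/h^2.
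\]
Then $M_{\min A}(ch)\le\mu_{\max B}+Ch$ with probability at least $1-2\delta_0$. If all volumes equal $\bar v$, this also holds when only sign statistics are used.
\end{lemma}

\begin{proof}
Note that $h\le2H$, and put $\varepsilon=h/1000$. Splitting the range of the means into $3000$ parts, we find index intervals $A'\subseteq A$ and $B'\subseteq B$, of volume at least $C_1\Lambda/(3000h^2)$, on each of which the means vary by at most $\varepsilon$. Choose a constant $C'$ so large that $w\ge C'/h^2$ implies both $w\ge\bar v$ and $\max_{\mathcal K}\kappa''/(w\varepsilon^2)\le1/4000$.

For large $C_1$ there is $w=v_{1:k}\in[C'/h^2,2C'/h^2]$. Consider the batch statistic whose two runs start at $\min A'$ and $\min B'$. Its batches have volume at most $w+\bar v\le2w$, and each run has volume at most $6Kw\le C\Lambda/h^2$. For large $C_1$, the runs therefore fit into $A'$ and $B'$ and leave a remainder $B''$ of $B'$ with $v_{B''}\ge\Lambda/h^2$.

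By Chebyshev's inequality, a batch average is more than $\varepsilon$ from its mean with probability at most $1/4000$. The probability that this happens to at least $K_0$ batches in some group is at most
\[
6\binom K{K_0}4000^{-K_0}\le6(e/10)^{K_0}\le\delta_0.
\]
Otherwise, $\rho,\rho'\le3\varepsilon/2$ and $498\varepsilon\le z'-z\le4h$. Then $160(\rho+\rho')\le480\varepsilon<z'-z$, and $\widehat s\ge1/(8wh)\ge ch$.

Let $t$ be a small constant multiple of $h$, so that $\mathcal K+t$ stays in a fixed compact subset of $\Theta$. Chernoff's bound and \eqref{mgf} give, with probability at least $1-\delta_0$,
\[
Z_{B''}\le\mu_{\max B}+Ct+\frac{5\Lambda}{t\,v_{B''}}\le\mu_{\max B}+Ch.
\]
As $5\Lambda/(\widehat s\,v_{B''})\le Ch$, the probe with $q'=\max B''$ proves the first claim.

For equal volumes, pair the first $m=\lfloor\min(|A|,|B|)/2\rfloor$ indices of $A$ and of $B$, and let $B''$ be the rest of $B$. Each pair has $\theta_k-\theta_j\ge2ch$ for some $c>0$. By compactness and non-degeneracy, its difference satisfies $\p(1/C\le|D|\le C)\ge1/C$. Together with \eqref{tanh} and $h\le2H$, this shows that each summand in \eqref{sign stat} has mean at least $c'h$ at $s=ch$, for a constant $c'>0$. For large $C_1$, Hoeffding's inequality gives $\widehat s\ge ch$ with probability at least $1-\delta_0$. We conclude as before.
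\end{proof}

We also record a consequence of \eqref{local bound}. With $R_j=v_j(M-Y_j)$, $\gamma=\lambda^2/s^2$ and
\[
G=M-\mu_i-\frac{\sum_{j\in W}f(\lambda a_jR_j)-\log(1/\delta)}{\lambda Q},
\]
we have $u-\mu_i=(\gamma(M-\mu_i)+G)/(1+\gamma)$. If $\min W\ge i$, then $U_i\le\min(u,M)$. Hence
\begin{equation}\label{decomposition}
U_i\le\mu_i\quad\text{if }M\le\mu_i,\qquad U_i-\mu_i\le\gamma(M-\mu_i)+G_+\quad\text{if }\mu_i\le M<\infty.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{dichotomy}]
(a) Let $C_0=4C_1/3$, fix $i$ with $\Gamma_i\ge C_0\Lambda$, and write $r=r_i$. We show that $U_i\le\mu_i+Cr$ with probability at least $1-3\delta_0$. The claim then follows from $3n\delta_0\le\alpha/n^4$.

\emph{Step 1: the largest detectable increase.} Call a pair $i\le j<k\le n$ \emph{good} if
\[
\min(v_{i:j},v_{k:n})(\mu_k-\mu_j)^2\ge C_0\Lambda.
\]
Choose a good pair $(j,k)$ for which $h=\mu_k-\mu_j$ is maximal, and put
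\[
A=\{i\le l\le j:\mu_l>\mu_j-h\},\qquad B=\{l\ge k:\mu_l<\mu_k+h\}.
\]
If there is a first index $k'$ with $\mu_{k'}\ge\mu_k+h$, then $(j,k')$ is not good, which forces $v_{k':n}<C_0\Lambda/(4h^2)$. In any case, $v_B\ge\frac34C_0\Lambda/h^2=C_1\Lambda/h^2$. The same argument applies to $v_A$. By Lemma \ref{power}, with probability at least $1-2\delta_0$,
\[
U_i\le\mu_k+Ch\le\mu_i+C(\mu_k-\mu_i).
\]
This suffices if $\mu_k-\mu_i\le(C_2+1)r$, where $C_2$ is a constant with $C_2^2\ge\max(4,\,2C_1,\,100\bar vH^2)$. From now on, we assume that $\mu_k-\mu_i>(C_2+1)r$.

\emph{Step 2: this increase starts near the level $\mu_i$.} Let $l$ attain the minimum in the definition of $r_i$, and put $N_0=\Lambda/r^2$. Then $\mu_l-\mu_i\le r$ and $v_{i:l}\ge N_0$. So $\mu_k-\mu_l>C_2r$, which gives $l<k$ and $v_{i:l}(\mu_k-\mu_l)^2\ge C_0\Lambda$. If $\mu_k-\mu_l$ exceeded $h$, the pair $(l,k)$ would be good, contradicting maximality. Therefore $C_2r<\mu_k-\mu_l\le h$. Using also $\mu_k-\mu_i\ge h$, we get
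\begin{equation}\label{geometry}
\mu_k-\mu_l\ge h-r\ge h/2,\qquad\mu_{\max B}-\mu_i\le2h+r\le3h,\qquad N_0\ge\max\big(100\bar v,\ 2C_1\Lambda/h^2\big).
\end{equation}

\emph{Step 3: the window.} Choose $b\in\mathcal G$ with $N_0/16\le bN\le N_0/8$, and let $x$ be the first multiple of $b/\Lambda$ with $x\ge x_i$. Then $x+b\le x_i+2b<x_l$. The window thus satisfies
\[
W\subseteq\{i,\dots,l\},\qquad v_{i:\max W}\le\bar v+N_0/4\le N_0/2,\qquad Q\ge\tfrac12(bN/2-\bar v)\ge N_0/100.
\]
The interval $A^*=\{1+\max W,\dots,l\}$ has volume at least $N_0/2$. By \eqref{geometry}, Lemma \ref{power} applies to $A^*$ and $B$. With the constant $c$ of that lemma, choose $s\in\mathcal G\cap[ch/2,ch]$ and $\lambda\in\mathcal G\cap[r/2,r]$. Then $M=M_{1+\max W}(s)\le\mu_i+Ch$ with probability at least $1-2\delta_0$. Moreover, $b$, $\lambda$ and $s$ lie in $[1/(Cn),C]$, so that $\log(1/\delta)\le C\Lambda$.

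\emph{Step 4: the local bound.} By \eqref{decomposition}, we may condition on a value $M\in[\mu_i,\mu_i+Ch]$. For $j\in W$, we then have $\E R_j\ge v_j(M-\mu_i-r)$ and $\E R_j^2\le Cv_j$. The second inequality in \eqref{elementary} gives
\[
\E\exp\Big\{-\sum_{j\in W}f(\lambda a_jR_j)\Big\}\le\exp\{-\lambda Q(M-\mu_i-r)+C\lambda^2Q\}.
\]
Since $\lambda Q\ge\Lambda/(200r)$, Markov's inequality shows that, with conditional probability at least $1-\delta_0$,
\[
G\le r+C\lambda+\frac{5\Lambda+\log(1/\delta)}{\lambda Q}\le Cr.
\]
Finally, $\gamma(M-\mu_i)\le Cr^2/h\le Cr$, and \eqref{decomposition} proves (a).

(b) Choose $k_0\ge i$ such that $v_{i:k_0}$ and $v_{k_0:n}$ are both at least $v_{i:n}/2$. By the definition of $\Gamma_i$, we have $(\mu_k-\mu_{k_0})^2\le\Gamma_i/v_{k:n}$ for $k>k_0$, and $(\mu_k-\mu_{k_0})^2\le\Gamma_i/v_{i:k}$ for $i\le k<k_0$. Let $\p_0\in\M$ arise from $\p$ by replacing $\theta_i,\dots,\theta_n$ with $\theta_{k_0}$. Then
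\[
\mathrm{KL}(\p\|\p_0)\le C\sum_{k=i}^nv_k(\mu_k-\mu_{k_0})^2\le C\Gamma_i\sum_{k=i}^n\Big(\frac{v_k}{v_{i:k}}+\frac{v_k}{v_{k:n}}\Big)\le C\Gamma_i\log\frac{eN}{\min_jv_j}.
\]
Theorem \ref{existence}(a) gives $\p_0(U<\infty)\le\alpha$, and Pinsker's inequality yields the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{constant}]
Write $\sigma^2=\sigma^2(x_0)$, $\mu'=\mu'(x_0)$ and $\Delta=(2\sigma^2\mu'\log N/N)^{1/3}$. Fix a small $\varepsilon>0$. For large $n$, Lemma \ref{power} applies with $h=3\varepsilon\mu'/2$ to the sets $A$ and $B$ of indices with $x_j-x_0$ in $[\varepsilon,2\varepsilon]$ and $[3\varepsilon,4\varepsilon]$, respectively.

The ratio of neighbouring points of $\mathcal G$ tends to one. We can thus choose grid points $b\sim\Delta/\mu'$, $\lambda\sim\Delta/\sigma^2$ and $s\in[ch/2,ch]$. Let $x$ be the first multiple of $b/\Lambda$ with $x\ge x_i$, so that $x-x_0=o(b)$. Eventually $W<A$, and hence $M\le\mu_i+Ch$ with probability tending to one. By \eqref{decomposition}, we may condition on $M\in[\mu_i,\mu_i+Ch]$. The estimates below are uniform in this value.

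We have $\gamma(M-\mu_i)=O(\Delta^2)$. By the third inequality in \eqref{elementary},
\begin{equation}\label{three terms}
G\le\frac{\sum_{j\in W}a_jv_j(Y_j-\mu_i)}{Q}+\frac{\lambda\sum_{j\in W}a_j^2R_j^2}{2Q}+\frac{\log(1/\delta)}{\lambda Q}.
\end{equation}
As $Nb\to\infty$ and $v_j\le\bar v$, Riemann sums give
\[
Q\sim Nb/2,\qquad\sum_{j\in W}a_j^2v_j\sim Nb/3,\qquad\sum_{j\in W}a_jv_j(\mu_j-\mu_i)\sim\mu'Nb^2/6.
\]
The first term in \eqref{three terms} therefore has mean $(1+o(1))\Delta/3$ and variance $O(1/(Nb))=o(\Delta^2)$. For the second term, note that $\E R_j^2\le v_j(\sigma^2+Ch^2+o(1))$. Also $\E R_j^4\le Cv_j$, because the first four cumulants of $R_j$ are bounded in absolute value by $Cv_j$. By Chebyshev's inequality, this term is at most $(1+Ch^2+o_\p(1))\Delta/3$. Finally, $\log(1/\delta)\sim\frac13\log N$ by \eqref{choices}, so the third term is $(1+o(1))\Delta/3$.

Altogether, $U_i-\mu_i\le(1+Ch^2+o_\p(1))\Delta$, and $h$ is arbitrarily small. Reflection replaces $x_j$ by $1-x_j+O(1/N)$, so the same estimates apply to $\mu_i-L_i$.
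\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{test}]
(a) Under $\mathbb H_0$, the $\xi_j$ are independent and centered. Let
\[
\beta=25\sum_j\E|\xi_j|^3\Big/\Big(\sum_j\E\xi_j^2\Big)^{3/2}.
\]
For independent centered variables, Shao \cite{Shao} proved that $\sup_z|\p(T\le z)-\Phi(z)|\le\beta$; see also (1.10) in Pinelis \cite{Pinelis}. If $\beta\le\eta$, the first condition in \eqref{test rule} thus has probability at most $\alpha$.

Now suppose that $\beta>\eta$. On the event of Proposition \ref{mgf band}, \eqref{mgf} and the first inequality in \eqref{elementary} give $\E(v_j(Y_j-\widehat\mu_j))_+^3\le\tau_j^+$ for all $j$. The reflected event gives the same for the negative parts and $\tau_j^-$. By Markov's inequality, $\eta\sum_j\xi_j^2\le\sum_j\E\xi_j^2$ with probability at least $1-\eta$. On these three events, the second condition in \eqref{test rule} would imply $\beta\le\eta$. The rejection probability is therefore at most $\alpha/(2n)+\eta\le\alpha$.

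(b) We first work under the null law. Fix $y$ and $h>0$ with $\mu(\max\operatorname{supp}g)<y<y+3h<\mu(1)$. Apply Lemma \ref{power} to the indices whose means lie in $[y,y+h]$ and in $[y+2h,y+3h]$, and argue likewise after reflection. With probability tending to one, all $\tau_j^\pm$ with $g_j\ne0$ are then bounded by a constant. Moreover, $\sum_j\xi_j^2/N\to\varsigma^2$ in probability. The two sides of the second condition in \eqref{test rule} are thus $O_\p(N)$ and of order $\eta^{5/2}N^{3/2}$, so this condition holds with probability tending to one.

By Lyapunov's theorem, $T$ is asymptotically standard normal. A Taylor expansion of $\kappa$ shows that the log-likelihood ratio of the alternative equals
\[
t\sum_j\xi_j/\sqrt N-t^2\varsigma^2/2+o(1)=t\varsigma T-t^2\varsigma^2/2+o_\p(1).
\]
The alternatives are therefore contiguous, and the second condition holds with probability tending to one under them as well. By Le Cam's third lemma, $T$ converges in distribution to $\mathcal N(t\varsigma,1)$ under the alternatives. Since $\eta\to0$, the power has the stated limit. The same expansion gives this limit for the Neyman--Pearson test.
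\end{proof}

\end{document}
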